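# Nuclear Spaces Characterized by Supernormal Cones and Efficient Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nuclear space every normal cone is supernormal. We prove the converse for real Fréchet–Montel spaces and for H-Fréchet spaces. In these classes nuclearity is also equivalent to a linear error bound for efficient points under all closed normal cones. An arbitrary real Fréchet space is nuclear if and only if every normal cone in its countable power is supernormal. The main step is a structure theorem: every non-nuclear Fréchet–Montel space contains a closed non-nuclear Schwartz subspace with an unconditional basis. Together with a theorem of Bellenot, it shows that a Fréchet space is nuclear whenever all its closed subspaces with a basis are nuclear.

**Key words.** Supernormal cone, normal cone, nuclear space, Montel space, H-locally convex space, unconditional basis, efficient point.

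## 1. Introduction

Isac [8] and Postolică [14] showed that supernormal, or nuclear, cones allow completeness to replace compactness in existence theorems for efficient points. The second name reflects the fact that in a nuclear space all normal cones are supernormal. Postolică compared the two notions on many examples, particularly in H-locally convex spaces, and found normal cones which are not supernormal in several non-nuclear spaces. This raises the question whether the coincidence of the two notions characterizes nuclearity.

We give an affirmative answer for Fréchet spaces which are Montel, are H-Fréchet, or have an unconditional basis (Theorem 4.1). For arbitrary Fréchet spaces we obtain a characterization through the countable power (Theorem 4.2). The difficulty is to construct an order in a space with no given coordinates. Grothendieck's theorem supplies an unconditionally convergent series which is not absolutely convergent, but its terms need not generate a normal cone. We prove instead that every non-nuclear Fréchet–Montel space has a non-nuclear Schwartz subspace with an unconditional basis (Theorem 3.3).

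The closest earlier results known to us concern bases. Bellenot [2] proved that a non-Schwartz Fréchet space has a non-Schwartz subspace with a basis. This gives no unconditionality and does not apply to Schwartz spaces. Wojtyński [16] studied conditional bases in non-nuclear Fréchet spaces which already have a basis. Śliwa [15] proved that the nuclearity of a non-archimedean Fréchet space of countable type is determined by its subspaces with bases. Corollary 3.3.1 is the corresponding result over the reals.

All spaces are real and all cones are convex. We follow [11] for ordered spaces and [9], [12] for nuclear and Schwartz spaces.

## 2. Supernormal Cones and Unconditional Bases

Let $X$ be a Fréchet space with a fundamental system of seminorms $p_1\le p_2\le\cdots$, and let $X_j$ be the completion of $X/\ker p_j$. The space is *H-Fréchet* if the $p_j$ can be chosen Hilbertian. A closed subspace of finite codimension is called *cofinite*, and a set is *thick* if it meets every cofinite subspace.

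Recall that $X$ is Schwartz if and only if for every $j$ there is $r$ such that, for each $\varepsilon>0$, we have $p_j\le\varepsilon p_r$ on some cofinite subspace. Hence, if $X$ is not Schwartz, then for all sufficiently large $k$,
$$\text{for every } r\ge k \text{ there is } C \text{ such that } \{x: p_k(x)=1,\ p_r(x)\le C\}\text{ is thick.}\tag{1}$$

DEFINITION 2.1. A cone $K$ is *normal* if the $p_j$ can be chosen so that $p_j(x)\le p_j(x+y)$ for $x,y\in K$. It is *supernormal* [8] if for every continuous seminorm $p$ there is $f\in X'$ with $p\le f$ on $K$.

THEOREM 2.1. [8]. *Every normal cone in a nuclear space is supernormal.*

EXAMPLES.

1. The space of sequences with $\sum_i |a_i|^2\log^{2j}(i+2)<\infty$ for all $j$ is Schwartz and not nuclear. Its positive cone is normal. It is not supernormal, because $\sum e_i/i$ converges but not absolutely.
2. The space of sequences with $\sum_i|a_i|\log^{j}(i+2)<\infty$ for all $j$ is also Schwartz and not nuclear, but its positive cone is supernormal. Thus the natural order may fail to detect non-nuclearity.

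We shall use the following known facts.

- **(a)** If $X$ is nuclear, then for all $l$ and $\alpha>0$ there is $r\ge l$ such that the approximation numbers $a_k$ of $X_r\to X_l$ are $O(k^{-\alpha})$. If for every $l$ some map $X_r\to X_l$ is absolutely 2-summing, then $X$ is nuclear [9], [12].
- **(b)** The Weyl numbers $w_k(T)=\sup\{a_k(TU): U \text{ defined on }\ell_2,\ \|U\|\le1\}$ satisfy $w_{k+m-1}(ST)\le w_k(S)w_m(T)$. If they are summable, then $T$ is absolutely 2-summing [13, Chapter 2].
- **(c)** (Dvoretzky–Rogers [10].) A normed space of dimension $M$ contains $\lfloor M/2\rfloor$ vectors with $\|u_i\|\ge1$ and $\|\sum a_iu_i\|\le4\|a\|_2$.
- **(d)** There is $c>0$ such that $\ell_1^M$ contains at least $cM$ vectors with $\|a\|_2\le\|\sum a_iv_i\|_1\le2\|a\|_2$ [6].
- **(e)** (Mazur.) If $F$ is finite dimensional, there is a cofinite $Y$ with $p_j(z)\le2p_j(z+y)$ for $z\in F$, $y\in Y$.

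A finite family $(x_i)$ is *$C$-unconditional for $p$* if $p(\sum_{i\in S}a_ix_i)\le Cp(\sum_i a_ix_i)$ for all $a$ and $S$.

DEFINITION 2.2. Let $(F_n)$ be subspaces of finite dimensions $d_n\ge 1$, and suppose that one of the seminorms $p_j$ is a norm on every $F_n$.

- The sequence is *absolute* if for every $j$ there are $r,C$ such that $\sum_np_j(z_n)\le Cp_r(\sum_nz_n)$ for all finite sums with $z_n\in F_n$.
- It is *large* if $d_n\to\infty$ and there are $l,\alpha$ such that, for each $r$, we have $p_r\le d_n^\alpha p_l$ on $F_n$ for all large $n$.
- Bases $(x_i^n)_i$ of the $F_n$ are *uniformly unconditional* if for every $j$ there are $r,C$ such that $p_j(\sum_{i\in S}a_ix_i^n)\le Cp_r(\sum_ia_ix^n_i)$ for all large $n$ and all $a,S$.

Absoluteness passes to subsequences and to subspaces of the $F_n$.

LEMMA 2.1. *Let $(F_n)$ be as above, with $p_l$ a norm on every $F_n$, and let $Z$ be its closed span.*

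(i) *If $(F_n)$ is large, then $Z$ is not nuclear.*

(ii) *If $(F_n)$ is absolute, the union of uniformly unconditional bases of the $F_n$ is an unconditional basis of $Z$.*

(iii) *Let $Y_1\supseteq Y_2\supseteq\cdots$ be cofinite, with $F_n\subseteq Y_n$ and*
$$p_j(z)\le2p_j(z+y)\qquad(z\in F_1+\dots+F_{n-1},\ y\in Y_n,\ j\le l+n).\tag{2}$$
*Suppose that for every $j$ there is $r$ such that $p_j\le2^{-n}p_r$ on $F_n$ for all large $n$. Then $(F_n)$ is absolute and $Z$ is Schwartz.*

*Proof.* (i) Take $l,\alpha$ from the definition of a large sequence, and fix $r\ge l$. An operator of rank less than $d_n$ vanishes on a non-zero vector of $F_n$. Hence $a_{d_n}(Z_r\to Z_l)\ge d_n^{-\alpha}$ for large $n$, which is incompatible with (a).

(ii) The finitely many exceptional $n$ are handled by the norm $p_l$. The two defining inequalities then show that all coordinate projections are equicontinuous on the linear span.

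(iii) For a finite sum $z=\sum z_n$, (2) gives $p_j(z_n)\le4p_j(z)$ whenever $j\le l+n$. Given $j$, choose $r\ge l$ as in the hypothesis. Then $p_j(z_n)\le2^{2-n}p_r(z)$ for large $n$, and $p_l(z_n)\le4p_r(z)$ for all $n$. Thus $(F_n)$ is absolute, and the $p_r$-unit ball of $Z$ is $p_j$-precompact. ∎

By (e), a subspace $Y_n$ satisfying (2) can always be chosen after $F_1,\dots,F_{n-1}$ and before $F_n$.

THEOREM 2.2. *A non-nuclear Fréchet space with an unconditional basis contains an unconditional basic sequence whose closed conical hull is normal and not supernormal.*

*Proof.* The closed cone of an unconditional basic sequence is normal, since the multipliers bounded by 1 are equicontinuous. So we may assume that the cone of the given basis $(e_i)$ is supernormal. For each $j$ there are then $f,C,r$ with
$$\sum|a_i|p_j(e_i)\le f\Big(\sum|a_i|e_i\Big)\le Cp_r\Big(\sum a_ie_i\Big).$$
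We may therefore assume that $p_j(\sum a_ie_i)=\sum|a_i|p_j(e_i)$.

By the Grothendieck–Pietsch criterion [12] and Hölder's inequality, there is $l$ such that $\sum_i(p_l(e_i)/p_n(e_i))^3=\infty$ for every $n\ge l$. The sum is over the indices with $p_l(e_i)>0$. Keep only these indices, and normalize so that $p_l(e_i)=1$.

Fix $n\ge l$ and discard the finitely many indices used for smaller $n$. Classify the others by the integers $t_j$, $l\le j\le n$, for which $2^{t_j}\le p_j(e_i)<2^{t_j+1}$. At most $(t+1)^n$ classes have $t_n=t$. Since $\sum_t n^24^t(t+1)^n8^{-t}<\infty$, some class contains $n^24^{t_n}$ indices.

By (d), the span of these $e_i$ contains vectors $v_1,\dots,v_d$, with $d\ge cn^24^{t_n}$, such that
$$2^{t_j}\|a\|_2\le p_j\Big(\sum a_iv_i\Big)\le2^{t_j+2}\|a\|_2\qquad(l\le j\le n).$$
Families belonging to different $n$ have disjoint supports. By Lemma 2.1(ii), their union is an unconditional basic sequence.

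Suppose that $p_l\le f$ on its cone and $|f|\le Cp_r$. For $n\ge \max\{l,r\}$ we obtain $d\le f(\sum v_i)\le C2^{t_n+2}\sqrt d$. Hence $cn^2\le16C^2$, which fails for large $n$. ∎

The next lemma produces unconditional families for several seminorms at once. Replacing a functional by one which is small outside a prescribed set is an idea from the Ramsey arguments of Elton and Odell; see [5]. Here a counting argument takes the place of Ramsey's theorem. Random selection of coordinates is familiar from [3].

LEMMA 2.2. *Let $q_1\le\dots\le q_n$ be seminorms, let $m,b\ge2$ be integers, and let $R,h\ge1$. Let $x_1,\dots,x_N$ satisfy $q_1(x_i)\ge1$ and $q_n(x_i)\le R$. Suppose that every linear functional $f$ with $|f|\le q_n$ satisfies $|f(x_i)|>1/(2m)$ for at most $h$ indices. If*
$$N\ge2nh(5m^2R)^{b+1},$$
*there is a set $J$ of $m$ indices such that $(x_i)_{i\in J}$ is $2(1+\log_bm)$-unconditional for every $q_j$, and $\|a\|_\infty\le2q_1(\sum_{i\in J}a_ix_i)$ for all $a\in\mathbb R^J$.*

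*Proof.* Put $\theta=1/(2m)$ and divide $[-R,R]$ into $Q\le5mR$ intervals of length at most $\theta$. Fix $j$. For a functional $|f|\le q_j$ and a non-empty set $S$ of indices, the *pattern* of $f$ on $S$ consists of $S$ and the list of intervals containing $f(x_i)$, $i\in S$. For each pattern $P$ which occurs, fix one functional $|g_P|\le q_j$ having that pattern. Put
$$H(P)=\{i\notin S:|g_P(x_i)|>\theta\},$$
so that $|H(P)|\le h$.

A *chain of order $k$* is a sequence of occurring patterns $P_0,\dots,P_t$, with $t=\lfloor k/b\rfloor+1$, such that $P_0$ has $k$ indices and $P_{u+1}$ extends $P_u$ by one index from $H(P_u)$. There are at most $(NQ)^k(hQ)^t/k!$ such chains.

Let $J$ be a uniformly random set of $m$ indices. It contains the $k+t$ indices of a given chain with probability at most $(m/N)^{k+t}$. Since $k<bt$, the expected number of chains contained in $J$, over all $j$ and $k$, is at most
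$$n\sum_{k\ge1}\frac1{k!}\Big(\frac{(mQ)^{b+1}h}{N}\Big)^{\lfloor k/b\rfloor+1}\le\frac{e-1}2<1.$$
Fix a set $J$ containing no chain.

Let $|f|\le q_j$ and $\emptyset\ne S\subseteq J$. Start with the pattern $P$ of $f$ on $S$. As long as $H(P)\cap J$ is non-empty, add one of its indices and pass to the pattern of $f$ on the enlarged set. The process ends at a set $\bar S\subseteq J$ with $|\bar S\setminus S|\le|S|/b$.

The functional $g$ attached to the last pattern satisfies $|g(x_i)-f(x_i)|\le\theta$ on $\bar S$ and $|g(x_i)|\le\theta$ on $J\setminus\bar S$. Thus, for $z=\sum_{i\in J}a_ix_i$,
$$\Big|\sum_{i\in\bar S}a_if(x_i)\Big|\le q_j(z)+\tfrac12\|a\|_\infty.\tag{3}$$
If $S=\{i\}$, then $\bar S=S$. Taking $j=1$, $|a_i|$ maximal and $f(x_i)=q_1(x_i)$, we get $\|a\|_\infty\le2q_1(z)$. So the right side of (3) is at most $2q_j(z)$.

Finally, the sum over $S$ equals the sum over $\bar S$ minus the sum over $\bar S\setminus S$. Repeat the argument with $\bar S\setminus S$ in place of $S$. After at most $1+\log_bm$ steps the remaining set is empty. Hence $|\sum_{i\in S}a_if(x_i)|\le2(1+\log_bm)q_j(z)$, and we take the supremum over $f$. ∎

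REMARK 2.1. If $q_n(\sum a_ix_i)\le R\|a\|_2$ for all $a$, then $\sum f(x_i)^2\le R^2$ whenever $|f|\le q_n$. In this case one may take $h=4m^2R^2$.

## 3. Existence Results for Non-Nuclear Subspaces

THEOREM 3.1. *Every non-nuclear Fréchet–Schwartz space $X$ contains a closed non-nuclear subspace with an unconditional basis.*

*Proof.* By Lemma 2.1, it suffices to find a large absolute sequence of subspaces with uniformly unconditional bases.

*Step 1: families with an upper Euclidean estimate.* Suppose that for every $l$ some map $X_r\to X_l$ had Weyl numbers $O(k^{-1/14})$. A product of 28 such maps has summable Weyl numbers, so $X$ would be nuclear by (a) and (b). After deleting finitely many seminorms, we may therefore assume that none of the maps $T_n:X_n\to X_1$ has Weyl numbers $O(k^{-1/14})$.

We claim that for every $n$ and every cofinite $Y$ there are arbitrarily large $m$ and vectors $x_1,\dots,x_{m^{14}}\in Y$ with
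$$p_1(x_i)\ge1,\qquad p_n\Big(\sum a_ix_i\Big)\le m\|a\|_2.\tag{4}$$
Write $Y=\bigcap_{\nu\le \kappa}\ker f_\nu$, and increase $n$ so that the $f_\nu$ extend to $X_n$. For infinitely many $m$ there is $U:\ell_2\to X_n$ with $\|U\|\le1$ and $a_{2m^{14}}(T_nU)>2/m$. Then $T_nU$ has norm greater than $2/m$ on every closed subspace of codimension less than $2m^{14}$.

If $m^{14}\ge \kappa$, we can thus choose successively $m^{14}$ orthonormal vectors $e_i$, annihilated by all $f_\nu U$, with $\|T_nUe_i\|>2/m$. The image of $Y$ is dense in the common kernel of the $f_\nu$ in $X_n$. Approximating the vectors $(m/2)Ue_i$ by elements of $Y$ gives (4).

*Step 2: blocks with a logarithmic constant.* Since $X$ is Schwartz, there are indices $\rho(j)$ with the following property: at the $n$th stage of an induction, we can choose a cofinite $Y_n\subseteq Y_{n-1}$ satisfying (2) with $l=1$, on which $p_j\le2^{-n}p_{\rho(j)}$ for all $j\le n$.

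Take a family (4) in $Y_n$ with $\lambda:=\log m\ge16n^2$. Apply Lemma 2.2 with $b=2$, $R=m$ and $h=4m^4$. Its hypothesis reduces to $m\ge1000n$, which holds. We obtain $m$ vectors, renamed $x_1,\dots,x_m$, which are $L$-unconditional for $p_1,\dots,p_n$, where
$$L=2(1+\log_2m).$$
On their span $F_n$, the seminorm $p_1$ is a norm and $p_n\le2m^{3/2}p_1\le m^2p_1$. The sequence $(F_n)$ is absolute by Lemma 2.1(iii).

It remains to remove the factor $L$. Put $M=\lfloor e^{\sqrt\lambda}\rfloor$, so that $(2M)^n\le\sqrt m$. The numbers $m,\lambda,L,M$ and the vectors all depend on $n$.

*Step 3: an alternative.* We try to construct infinite sets $\mathbb N=\Omega_0\supseteq\Omega_1\supseteq\cdots$ and index sets $J_n^j$, $n\in\Omega_j$, starting from $J_n^0=\{1,\dots,m\}$.

At stage $j$, for each $n\in\Omega_{j-1}$ with $n\ge j$, choose $M$ disjoint subsets of $J_n^{j-1}$, each of size at least $|J_n^{j-1}|/(2M)$. Suppose that there is an index $r(j)$ such that, for infinitely many $n$,
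$$Lp_j\le p_{r(j)}$$
holds on the span of the $x_i$ belonging to one of these subsets. Then let $\Omega_j$ be the set of these $n$, and let $J_n^j$ be that subset. If there is no such $r(j)$, stop.

Assume that the construction never stops. Choose increasing $n_s\in\Omega_s$, and let $G_s\subseteq F_{n_s}$ be spanned by the $x_i$ with $i\in J^s_{n_s}$. Since $\dim G_s\ge\sqrt m$, we have $p_{n_s}\le(\dim G_s)^4p_1$ on $G_s$. For $j\le s$ and $z=\sum a_ix_i\in G_s$,
$$p_j\Big(\sum_{i\in S}a_ix_i\Big)\le Lp_j(z)\le p_{r(j)}(z).$$
So $(G_s)$ has all the required properties.

*Step 4: the construction stops at stage $j$.* For each $r\ge j$ and all large $n\in\Omega_{j-1}$, each of the $M$ subsets supports a vector $y$ with $p_r(y)<Lp_j(y)$. Hence, along an infinite set of $n$, there are $r_n\to\infty$ with $j\le r_n\le n$ and disjointly supported $y_1,\dots,y_M\in F_n$ such that
$$p_j(y_i)=1,\qquad p_{r_n}(y_i)\le L.$$
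These vectors are $L$-unconditional for $p_1,\dots,p_n$. Put
$$d=\lfloor\lambda^{1/4}\rfloor,\qquad R=16dL^2.$$
We distinguish two cases.

Suppose first that there is $l\ge j$ such that, for infinitely many $n$, some $|f|\le p_l$ satisfies $|f(y_i)|>1/(2d)$ on a set $T$ of more than $\sqrt M$ indices. Take such $n$ with $r_n\ge l$, and let $z=\sum_{i\in T}a_iy_i$. Splitting $T$ according to the sign of $a_if(y_i)$ gives $\|a\|_1/(2d)\le2Lp_l(z)$. Therefore
$$p_{r_n}(z)\le L\|a\|_1\le4dL^2p_l(z).$$
By (c), the span of $(y_i)_{i\in T}$ contains $N\ge\sqrt M/3$ vectors $u_i$ with $p_l(u_i)\ge1$ and $p_{r_n}(\sum a_iu_i)\le R\|a\|_2$. Put $s_n=r_n$ and $h=4d^2R^2$.

If there is no such $l$, we can choose $s_n\to\infty$, with $j\le s_n\le r_n$, so that every $|f|\le p_{s_n}$ satisfies $|f(y_i)|>1/(2d)$ for at most $\sqrt M$ indices. In this case put $l=j$, $u_i=y_i$, $N=M$ and $h=\sqrt M$.

In both cases $N/h\ge M^{1/3}$ for large $n$, whereas
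$$\log\big(2n(5d^2R)^{d+1}\big)=O(\lambda^{1/4}\log\lambda)=o(\log M).$$
Thus Lemma 2.2 applies to the $u_i$ and to $p_l,\dots,p_{s_n}$, with both integer parameters equal to $d$. It gives $d$ vectors which are 4-unconditional for these seminorms. On their span $G_n\subseteq F_n$ we have $p_{s_n}\le2dRp_l\le d^{11}p_l$ for large $n$, because $L=O(d^4)$. Since $l$ is fixed and $d,s_n\to\infty$, the $G_n$ form a large absolute sequence with uniformly unconditional bases. ∎

To pass beyond Schwartz spaces, we consider the following condition.

DEFINITION 3.1. $X$ has *property* (T) if for every $k$ there is $j(k)\ge k$ such that, for every $r\ge j(k)$, there is $C$ for which all the sets
$$\{x:p_{j(k)}(x)=1,\ p_r(x)\le C,\ p_k(x)\le\delta\},\qquad\delta>0,$$
are thick.

The next proof adds together vectors taken from different levels of $X$. Compactness ensures that their spans have nearly the same norm, up to small powers of the dimension.

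LEMMA 3.1. *A Fréchet space with property* (T) *contains a closed non-nuclear Schwartz subspace.*

*Proof.* Let $\Phi$ be the set of non-decreasing 1-Lipschitz functions on $[0,1]$ which vanish at 0. It is compact in the uniform norm. For $\varphi\in\Phi$ and $a\in\mathbb R^d$, $d\ge2$, put
$$|a|_{\varphi,d}=\max_{i\le d}a_i^*\,d^{\varphi(\log_di)},$$
where $a^*$ is the decreasing rearrangement of $(|a_i|)$. Note that $|a|_{\varphi,d}\ge\|a\|_\infty$, and that changing $\varphi$ by at most $\eta$ changes $|a|_{\varphi,d}$ by a factor of at most $d^\eta$. Fix a free ultrafilter on $\mathbb N$; "almost all $d$" refers to it.

*Step 1: spreading models.* Fix $k$ and a pair $\pi=(r,Y)$, where $r\ge j(k)$ and $Y$ is cofinite. By (T), we can choose $u_i\in Y$ with $p_{j(k)}(u_i)=1$, $p_r(u_i)\le C$ and $p_k(u_i)\to0$. We also require that each $u_i$ be annihilated by $p_{j(k)}$-norming functionals of its predecessors. Then the mutual $p_{j(k)}$-distances are at least 1.

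By the Brunel–Sucheston theorem [4], [1], after passing to a subsequence the differences $v_i=u_{2i}-u_{2i-1}$ define norms
$$\|a\|_j=\lim_{i_1<\dots<i_d,\ i_1\to\infty}p_j\Big(\sum_{\nu\le d} a_\nu v_{i_\nu}\Big),\qquad j(k)\le j\le r,$$
on finite sequences. These norms are invariant under spreading, and coordinate projections are contractive for them. For fixed $d$ the convergence is uniform on bounded subsets of $\mathbb R^d$.

Fix $j$ and let $\sigma(i)=\|e_1+\dots+e_i\|_j$. This function is non-decreasing and subadditive, and $\sigma(1)\ge1$. Multipliers bounded by 1 have norm at most 2. Grouping the coordinates dyadically by rank, we get
$$\tfrac12\max_{i\le d}a_i^*\sigma(i)\le\|a\|_j\le2(1+\log_2d)\max_{i\le d}a_i^*\sigma(i).$$
The functions $\psi_d(t)=\log_d\sigma(\lfloor d^t\rfloor)$ satisfy $\psi_d(0)\to0$ and
$$0\le\psi_d(t')-\psi_d(t)\le t'-t+\log_d4\qquad(t\le t').$$
So they converge uniformly along the ultrafilter to some $\varphi_{j,\pi}\in\Phi$. For each $\eta>0$ and almost all $d$, it follows that
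$$d^{-\eta}|a|_{\varphi_{j,\pi},d}\le\|a\|_j\le d^{\eta}|a|_{\varphi_{j,\pi},d}\qquad(a\in\mathbb R^d).\tag{5}$$

*Step 2: a common limit.* Put $\varphi_{j,\pi}=\varphi_{r,\pi}$ for $j>r$, and direct the pairs $\pi$ by increasing $r$ and decreasing $Y$. Let $(\varphi^k_j)_{j\ge j(k)}$ be a cluster point of the net $(\varphi_{j,\pi})_{j\ge j(k)}$ in the compact product of copies of $\Phi$. The functions $\varphi_j^k$ increase with $j$, so they converge uniformly to some $\varphi^k\in\Phi$. Let $\varphi$ be a cluster point of $(\varphi^k)_k$, and write $|a|=|a|_{\varphi,d}$. We claim the following.

(∗) For all $\varepsilon>0$ and $k_0$ there is $j>k_0$ such that, for every $r\ge j$, every cofinite $Y$, almost all $d$ and every $\delta>0$, there are $y_1,\dots,y_d\in Y$ with $p_{k_0}(y_i)\le\delta$ and
$$d^{-\varepsilon}|a|\le p_j\Big(\sum a_iy_i\Big)\le p_r\Big(\sum a_iy_i\Big)\le d^{\varepsilon}|a|.$$

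Indeed, choose $k\ge k_0$ and then $j>k_0$, $j\ge j(k)$, so that $\|\varphi^k_{j'}-\varphi\|_\infty<\varepsilon/2$ for all $j'\ge j$. Given $r$ and $Y$, choose $\pi$ beyond $(r,Y)$ such that $\varphi_{j,\pi}$ and $\varphi_{r,\pi}$ are within $3\varepsilon/4$ of $\varphi$. Apply (5) with $\eta=\varepsilon/8$, and take for the $y_i$ sufficiently late terms of $(v_i)$.

*Step 3: the blocks.* Put $\varepsilon_s=2^{-s}$ and $k_0=1$. Let $k_s$ be the index given by (∗) for $\varepsilon_s$ and $k_{s-1}$. At stage $n$, take $Y_n\subseteq Y_{n-1}$ satisfying (2) with $l=k_1$.

Choose $d\ge16$ with $d^{5\varepsilon_n}\ge2^{n+2}$, for which (∗) holds simultaneously for all $s\le n$, with $r=k_n$ and $Y=Y_n$. Let $(y_i^s)_{i\le d}$ be the resulting families for $\delta=d^{-8}$. Define
$$Ta=\sum_{s=1}^nd^{-8\varepsilon_s}\sum_{i=1}^da_iy_i^s,\qquad F_n=T(\mathbb R^d).$$
We estimate the $n$ terms of $Ta$ in the seminorm $p_{k_s}$.

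- The $s$th term lies between $d^{-9\varepsilon_s}|a|$ and $d^{-7\varepsilon_s}|a|$.
- A term with $s'<s$ is at most $d^{-7\varepsilon_{s'}}|a|\le d^{-14\varepsilon_s}|a|$.
- A term with $s'>s$ is at most $\delta d|a|\le d^{-14\varepsilon_s}|a|$.

By the choice of $d$,
$$\tfrac12d^{-9\varepsilon_s}|a|\le p_{k_s}(Ta)\le2d^{-7\varepsilon_s}|a|\qquad(s\le n).$$
Thus $\dim F_n=d$, and on $F_n$ we have $p_{k_n}\le d^5p_{k_1}$ and
$$p_{k_s}\le4d^{-5\varepsilon_{s+1}}p_{k_{s+1}}\le2^{-n}p_{k_{s+1}}\qquad(s<n).$$
The conclusion follows from Lemma 2.1(i) and (iii). ∎

THEOREM 3.2. *Every non-nuclear Fréchet–Montel space $X$ contains a closed non-nuclear Schwartz subspace.*

*Proof.* We may assume that $X$ is not Schwartz and, by Lemma 3.1, that (T) fails. Then there is $k$ with the following property. For each $j\ge k$ there is $r(j)$ such that, for every $n$, there are $\delta_{j,n}>0$ and a cofinite $Y_{j,n}$ with
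$$p_j\le\max\{2^{-n}p_{r(j)},\ p_k/\delta_{j,n}\}\quad\text{on }Y_{j,n}.\tag{6}$$
This remains true if $k$ is increased, so we may also assume (1).

Say that a subspace $F$ is *of class $n$* if $n\le\dim F<\infty$, $p_k$ is a norm on $F$, and $p_n\le(\dim F)^2p_k$ on $F$.

*Claim.* There is $s\ge k$ such that, for all $n$ and $\delta>0$, every cofinite subspace contains a subspace of class $n$ on which $p_k\le\delta p_s$.

Suppose not. Then for each $s\ge k$ there are $n(s)>s$, a constant $C(s)$ and a cofinite $W_s$ such that every subspace of $W_s$ of class $n(s)$ contains a vector with $p_k(y)=1$ and $p_s(y)\le C(s)$. Put $s_1=k$, $s_{i+1}=n(s_i)$ and $C_i=C(s_i)$.

Let $D\subseteq\{p_k=1,\ p_{s_{i+1}}\le C\}$ be thick, and let $d\ge\max\{s_{i+1},4C\}$ be an integer. We show that
$$D'=\{y\in4d\operatorname{aco}D:\ p_k(y)=1,\ p_{s_i}(y)\le C_i\}\tag{7}$$
is thick, where aco denotes the absolutely convex hull. Given a cofinite $Y$, repeated use of (e) yields $y_1,\dots,y_d\in D\cap Y\cap W_{s_i}$ with $\|a\|_\infty\le4p_k(\sum a_\nu y_\nu)$. On their span $p_{s_{i+1}}\le4Cd\,p_k\le d^2p_k$, so this span is of class $n(s_i)$. It therefore contains a vector with $p_k(y)=1$ and $p_{s_i}(y)\le C_i$. Its coefficients satisfy $\|a\|_1\le4d$, so $y\in D'\cap Y$.

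Fix integers $d_i\ge\max\{s_{i+1},4C_{i+1}\}$, and let $N\ge1$. By (1) and one application of (7), there is a thick set $D_N\subseteq\{p_k=1,\ p_{s_N}\le C_N\}$. Apply (7) successively for $i=N-1,\dots,1$, with $d=d_i$. We reach a thick set $E_N\subseteq\{p_k=1\}$ on which
$$p_{s_i}\le C_i\prod_{\nu<i}4d_\nu\qquad(i\le N).$$
These bounds do not depend on $N$. Choose $z_N\in E_N$ annihilated by $p_k$-norming functionals of $z_1,\dots,z_{N-1}$. Then $(z_N)$ is bounded and its mutual $p_k$-distances are at least 1. This contradicts the Montel property and proves the claim.

Now choose inductively $Y_n\subseteq Y_{n-1}$ satisfying (2) with $l=k$ and contained in $Y_{j,n}$ for $s\le j\le n$. Choose $F_n\subseteq Y_n$ of class $n$ on which $p_k\le\delta p_s$, where $\delta<\delta_{j,n}$ for all these $j$. For non-zero $z\in F_n$ we have $p_k(z)/\delta_{j,n}<p_j(z)$. So (6) gives $p_j\le2^{-n}p_{r(j)}$ on $F_n$ for $s\le j\le n$. The sequence $(F_n)$ is large, and Lemma 2.1 completes the proof. ∎

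Applying Theorem 3.1 to the subspaces just constructed, we obtain our main structure theorem.

THEOREM 3.3. *Let $X$ be a non-nuclear Fréchet–Montel space, or a Fréchet space with property* (T). *Then $X$ contains a closed non-nuclear Schwartz subspace with an unconditional basis.*

COROLLARY 3.3.1. *A Fréchet space is nuclear if and only if all its closed subspaces with a Schauder basis are nuclear.*

*Proof.* Nuclearity passes to subspaces. For the converse, use Theorem 3.1 if the space is Schwartz. Otherwise, Bellenot's theorem [2] gives a non-Schwartz, hence non-nuclear, subspace with a basis. ∎

REMARK 3.1. Theorem 3.3 does not extend to all non-nuclear Fréchet spaces, even if the word "Schwartz" is omitted. The Banach space of Gowers and Maurey [7] contains no unconditional basic sequence.

## 4. Nuclearity and Efficient Points

DEFINITION 4.1. A point $\bar x\in A$ is *efficient* with respect to a pointed cone $K$, written $\bar x\in\mathrm{MIN}_K(A)$, if $A\cap(\bar x-K)=\{\bar x\}$.

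THEOREM 4.1. *Let $X$ be a Fréchet space which is Montel, is H-Fréchet, or has an unconditional basis. The following assertions are equivalent.*

(i) *$X$ is nuclear.*

(ii) *Every normal cone in $X$ is supernormal.*

(iii) *For every closed normal cone $K$, each bounded sequence with $x_n-x_{n+1}\in K$ has finite length, that is, $\sum_np(x_n-x_{n+1})<\infty$ for every continuous seminorm $p$.*

(iv) *For every closed normal cone $K$, every non-empty closed bounded set $A$ and every continuous seminorm $p$, there is $f\in X'$ such that each $x\in A$ admits $\bar x\in\mathrm{MIN}_K(A)\cap(x-K)$ with*
$$p(x-\bar x)\le f(x)-f(\bar x).$$

*If $X$ is not nuclear, then* (ii)–(iv) *fail for the closed cone of an unconditional basic sequence. The sequence in* (iii) *can be taken convergent, and the set in* (iv) *compact and convex.*

*Proof.* The implication (i)⇒(ii) is Theorem 2.1. Assume (ii), and choose $f$ with $p\le f$ on $K$. Then $\sum_{n<N}p(x_n-x_{n+1})\le f(x_1)-f(x_N)$, which proves (iii). The section $A\cap(x-K)$ is bounded and complete, so it contains an efficient point $\bar x$ of $A$ by [14, Theorem 3.2 and Remark 3.2]. Since $x-\bar x\in K$, we obtain (iv).

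Now let $X$ be non-nuclear. We first show that it contains a closed non-nuclear subspace with an unconditional basis. By Theorem 3.3, only the case of a non-Montel H-Fréchet space needs an argument.

Such a space is reflexive. It therefore contains a weakly null sequence $(x_i)$ with $p_l(x_i)=1$ for some $l$. Take the $p_j$ Hilbertian, with semi-inner products $(\cdot,\cdot)_j$, and pass to a subsequence such that
$$|(x_i,x_m)_j|\le2^{-i-m-1}\qquad(i<m,\ j\le l+m).$$
Then $p_l(\sum a_ix_i)^2\ge\frac12\|a\|_2^2$, and $p_j(\sum a_ix_i)\le C_j\|a\|_2$ for every $j$. So the closed span is isomorphic to $\ell_2$.

In every case, Theorem 2.2 now gives a closed normal cone $K$, generated by an unconditional basic sequence, which is not supernormal. Let $p$ be a continuous seminorm with no continuous linear majorant on $K$.

For each continuous seminorm $q$ there is a finite family $(u_i)$ in $K$ with $\sum p(u_i)>q(\sum u_i)$. Otherwise
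$$g(x)=\inf\Big\{q\Big(x+\sum u_i\Big)-\sum p(u_i):\ (u_i)\text{ a finite family in }K\Big\}$$
would be a finite sublinear function with $g\le q$ and $g(-x)\le-p(x)$ on $K$. Any linear $f\le g$ would then be a continuous majorant of $p$ on $K$.

Take the $p_n$ monotone on $K$. For each $n$, choose a finite family in $K$ with $\sum p(u_i)=1$ and $p_n(\sum u_i)<2^{-n}$. Concatenating these families gives a convergent series $\sum_iu_i$ with $u_i\in K$ and $\sum_ip(u_i)=\infty$. Its tails form a convergent sequence which violates (iii).

Finally, let $A$ be the closed convex hull of $\{0,u_1,u_2,\dots\}$. It is compact because $u_i\to0$. Since $0\in A\subseteq K$, we have $\mathrm{MIN}_K(A)=\{0\}$. Assertion (iv) would give $p(u_i)\le f(u_i)$ for all $i$, and hence $\sum p(u_i)\le f(\sum u_i)<\infty$, a contradiction. ∎

THEOREM 4.2. *An arbitrary Fréchet space $X$ is nuclear if and only if every closed normal cone in $X^{\mathbb N}$ is supernormal. In that case every normal cone in $X^{\mathbb N}$ is supernormal.*

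*Proof.* If $X$ is nuclear, so is $X^{\mathbb N}$, and Theorem 2.1 applies. If $X$ is Schwartz and not nuclear, Theorem 4.1 gives the required cone in one factor.

Suppose that $X$ is not Schwartz, and give $X^{\mathbb N}$ the seminorms $P_k(x)=\max_{i\le k}p_k(x_i)$. Given $k$, choose $j>k$ so large that (1) holds with $j$ in place of $k$. For $r\ge j$, place the thick set $\{p_j=1,\ p_r\le C\}$ in the $j$th factor. Its image is thick in $X^{\mathbb N}$, and on it $P_k=0$, $P_j=1$ and $P_r\le C$. Thus $X^{\mathbb N}$ has property (T), and Theorems 3.3 and 2.2 apply. ∎

REMARK 4.1. In a Fréchet–Montel space, closed bounded sets are compact, so efficient points exist for every closed pointed cone. What supernormality adds there is control of the displacement towards an efficient point by the decrease of one linear criterion. By Theorem 4.1, this control is available for all closed normal cones exactly when the space is nuclear.

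REMARK 4.2. We do not assert the implication (ii)⇒(i) of Theorem 4.1 for every Fréchet space. In that generality, our characterization is Theorem 4.2.

## References

1. Beauzamy, B. and Lapresté, J.-T. (1984), *Modèles étalés des espaces de Banach*, Hermann, Paris.
2. Bellenot, S. F. (1980), Basic sequences in non-Schwartz Fréchet spaces, *Trans. Amer. Math. Soc.* **258**, 199–216.
3. Bourgain, J. and Tzafriri, L. (1987), Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis, *Israel J. Math.* **57**, 137–224.
4. Brunel, A. and Sucheston, L. (1974), On B-convex Banach spaces, *Math. Systems Theory* **7**, 294–299.
5. Dilworth, S. J., Odell, E., Schlumprecht, Th. and Zsák, A. (2005), Partial unconditionality, arXiv:math/0510609.
6. Figiel, T., Lindenstrauss, J. and Milman, V. D. (1977), The dimension of almost spherical sections of convex bodies, *Acta Math.* **139**, 53–94.
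7. Gowers, W. T. and Maurey, B. (1993), The unconditional basic sequence problem, *J. Amer. Math. Soc.* **6**, 851–874.
8. Isac, G. (1983), Sur l'existence de l'optimum de Pareto, *Riv. Mat. Univ. Parma* (4) **9**, 303–325.
9. Jarchow, H. (1981), *Locally Convex Spaces*, Teubner, Stuttgart.
10. Milman, V. D. and Schechtman, G. (1986), *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Math. 1200, Springer-Verlag.
11. Peressini, A. L. (1967), *Ordered Topological Vector Spaces*, Harper & Row, New York.
12. Pietsch, A. (1972), *Nuclear Locally Convex Spaces*, Springer-Verlag.
13. Pietsch, A. (1987), *Eigenvalues and s-Numbers*, Cambridge University Press.
14. Postolică, V. (1993), New existence results for efficient points in locally convex spaces ordered by supernormal cones, *J. Global Optim.* **3**, 233–242.
15. Śliwa, W. (2001), On closed subspaces with Schauder bases in non-archimedean Fréchet spaces, *Indag. Math. (N.S.)* **12**, 519–531.
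16. Wojtyński, W. (1970), On conditional bases in non-nuclear Fréchet spaces, *Studia Math.* **35**, 77–96.
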